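# A Short Proof of Lagrange Duality with Linear Constraints on the Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow determined the best Lagrange dual value of a convex program when the multipliers are confined to a nonempty bounded polyhedron. We give a short, self-contained proof of their theorem, including attainment and the value −∞. The proof minimizes the sum of the coordinates over one explicit closed set of nonnegative vectors, and then differentiates an exponential. It uses no separation, minimax, or linear programming theorem, no induction, and no reduction to finite subsystems.

For a consistent program, the same argument gives a limiting formula for any nonempty polyhedron of multipliers. An example shows that the formula stated for that case in Theorem 4 of their 1978 report is false. Exchanging a limit and an infimum repairs it.

**Key Words:** 1) Lagrange multipliers; 2) Duality; 3) Convex inequalities.

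---

Consider the program

$$\text{(CP)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\ x\in S,$$

where $g=(g_1,\dots,g_k)$, and $f,g_1,\dots,g_k$ are real-valued convex functions on a nonempty convex set $S$ in a real vector space. No topology on $S$ is assumed. Each $\lambda\ge0$ gives a Lagrange problem $(D_\lambda)$ with value

$$v(D_\lambda)=\inf_{x\in S}\{f(x)+\lambda g(x)\}.$$

Juxtaposition of vectors denotes the inner product, and $e=(1,\dots,1)$.

Blair and Jeroslow [2] asked how large $v(D_\lambda)$ can be on the polyhedron

$$P=\{\lambda\in R^k\mid A\lambda\le b,\ \lambda\ge0\},\qquad A\in R^{m\times k},\ b\in R^m.$$

Their answer involves the value function of $P$ and the perturbation function of (CP):

$$V(u)=\sup\{u\lambda\mid\lambda\in P\},\qquad p(u)=\inf\{f(x)\mid x\in S,\ g(x)\le u\},$$

where $\inf\emptyset=+\infty$. Their main result [2, Theorem 1] is that, for $P$ nonempty and bounded,

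$$\max_{\lambda\in P}v(D_\lambda)=\inf_{u\in R^k}\{V(u)+p(u)\}.\tag{1}$$

The proof in [2] extracts a finite subsystem from a semi-infinite linear system and applies the Kuhn–Fourier theorem. One can also deduce (1) from Fenchel duality [12, Section 31], the minimax theorem of Kneser [9] and Fan [6], or the Hahn–Banach–Lagrange theorem of Simons [13]. These deductions are brief because the quoted theorem supplies the multiplier. The work is then done by separation (as in Borwein and Zhuang [4]), by induction, or by the Hahn–Banach theorem. For an approach to Lagrange duality by elimination, see Basu, Martin, and Ryan [1]. Among other short minimax proofs, Newman's [10] concerns matrix games. Calder's version [5] of Nikaidô's argument [11] needs compactness and continuity in both variables, so a further reduction is required before it applies to $S$.

Our proof passes through the theorem of the alternative of Fan, Glicksberg, and Hoffman [7], which we prove from first principles as Lemma 1. The closest argument known to us is the proof of Gordan's theorem by sums of exponentials in Borwein and Lewis [3, Section 2.2], which goes back to Hiriart-Urruty. The reweighting $\mu_i\mapsto\mu_i\exp(sh_i)$ is the multiplicative update that Freund and Schapire [8] iterate to prove the minimax theorem. Choosing an extremal object and then trying to improve it is familiar from the proof of the Hahn–Banach theorem by minimal sublinear functionals [13]. The passage from Lemma 1 to (1) is a standard homogenization. Our contribution is the set $W$ in (2), which we have not seen elsewhere. It is closed and invariant under the update, so a single exact minimization replaces approximation and iteration.

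Section 1 proves (1) and derives Theorems 2 and 3 of [2]. Section 2 removes the assumption that $P$ is bounded. Consistency of (CP), a standing assumption in [2], is needed only in Section 2.

## Section 1: $P$ is bounded

**Lemma 1** (Fan, Glicksberg, and Hoffman): *Let $h_0,\dots,h_k$ be real-valued convex functions on a nonempty convex set $Y$, with $\max_i h_i(y)\ge0$ for every $y\in Y$. Then there is a nonzero $\mu\ge0$ such that $\sum_i\mu_ih_i(y)\ge0$ for every $y\in Y$.*

**Proof:** The set

$$W=\Big\{\mu\in R^{k+1}_+\ \Big|\ \sum_i\mu_i\exp(t\,h_i(z))\ge1\ \text{ for all } z\in Y,\ t\ge0\Big\}\tag{2}$$

is closed, excludes $0$, and by hypothesis contains $(1,\dots,1)$. Choose $\mu\in W$ with least coordinate sum. This is possible because the part of $W$ with coordinate sum at most $k+1$ is nonempty and compact.

Fix $y\in Y$ and $s>0$. For all $z\in Y$ and $t\ge0$, convexity gives

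$$\sum_i\mu_i\exp(s\,h_i(y))\exp(t\,h_i(z))\ \ge\ \sum_i\mu_i\exp\Big((s+t)\,h_i\Big(\frac{sy+tz}{s+t}\Big)\Big)\ \ge\ 1.$$

So the vector with coordinates $\mu_i\exp(s\,h_i(y))$ is also in $W$. By the choice of $\mu$,

$$\sum_i\mu_i\big(\exp(s\,h_i(y))-1\big)\ge0.$$

Divide by $s$ and let $s\downarrow0$. Q.E.D.

**Theorem 1** (Blair and Jeroslow): *Let $P$ be nonempty and bounded, and put $L=\inf_u\{V(u)+p(u)\}$. Then $v(D_\lambda)\le L$ for every $\lambda\in P$, with equality for some $\lambda\in P$. In particular, if $L=-\infty$, then $v(D_\lambda)=-\infty$ throughout $P$.*

**Proof:** If $\lambda\in P$, $x\in S$ and $g(x)\le u$, then

$$v(D_\lambda)\le f(x)+\lambda g(x)\le f(x)+V(u).$$

Taking the infimum over $x$ and $u$ gives $v(D_\lambda)\le L$, which settles the case $L=-\infty$. The choice $u=g(x)$ shows that $L<+\infty$, so we may suppose $L$ finite.

For $w\in R^m_+$ we have $V(wA)\le wb$, since $wA\lambda\le wb$ on $P$. Taking $u=wA$ in the definition of $L$, we find that

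$$f(x)+wb\ge L\quad\text{whenever } x\in S,\ w\ge0,\ g(x)\le wA.\tag{3}$$

Thus the convex functions $f(x)+wb-L$ and $g_i(x)-(wA)_i$, $1\le i\le k$, are never all negative on $S\times R^m_+$. Lemma 1 gives a nonzero $(\mu_0,r)\in R_+\times R^k_+$ with

$$\mu_0(f(x)-L)+r\,g(x)+w(\mu_0b-Ar)\ge0\quad\text{for all } x\in S,\ w\ge0.\tag{4}$$

Each coordinate of $w$ can be made arbitrarily large, so $Ar\le\mu_0b$. If $\mu_0=0$, then $r\ne0$ and $P+tr\subseteq P$ for all $t\ge0$, which is impossible for a nonempty bounded set. Hence $\mu_0>0$ and $\lambda=r/\mu_0\in P$. Setting $w=0$ in (4) gives $v(D_\lambda)\ge L$. Q.E.D.

This completes the proof of (1). Apart from elementary properties of the exponential, it uses only the fact that a linear function attains its minimum on a nonempty closed bounded subset of $R^{k+1}$.

For comparison, the usual proof of Lemma 1 first shows that the set $\{u\mid u_i>h_i(y)\text{ for all }i,\text{ for some }y\in Y\}$ is convex. It then separates this set from the origin and checks the signs of the normal. The origin may be a boundary point, so the separation theorem required goes beyond the nearest-point argument for a closed set. The exponential proof in [3] treats linear functions on a Euclidean space. It constructs a sequence of approximate critical points and takes a limit of the resulting weights. Neither construction is needed above, where the minimizer is itself the multiplier and is nonnegative and nonzero by definition.

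Next put $G(w)=p(wA)$ for $w\in R^m_+$, as in [2].

**Corollary 1:** *If $P$ is nonempty and bounded, then*

$$\max_{\lambda\in P}v(D_\lambda)=\inf_{w\ge0}\{wb+G(w)\}.\tag{5}$$

**Proof:** Call the right side $L'$. Since $V(wA)\le wb$, we have $L\le L'$. For any real $K\le L'$, statement (3) holds with $K$ in place of $L$. The argument after (3) then gives $\lambda\in P$ with $K\le v(D_\lambda)\le L$. Hence $L'=L$. Q.E.D.

For instance, let $M\ge0$. Under the constraint $\sum_i\lambda_i\le M$, the maximum in (5) is $\inf_{\epsilon\ge0}\{M\epsilon+p(\epsilon e)\}$. Under the constraints $\lambda_i\le M$, it is $\inf_{w\ge0}\{M\sum_iw_i+p(w)\}$. These are Corollaries 1 and 2 of [2].

**Corollary 2:** *Let $c\in R^m_+$, $\alpha\ge0$ and $K\in R$. Suppose that $P_\alpha=\{\lambda\ge0\mid A\lambda\le b+\alpha c\}$ is nonempty and bounded. Then some $\lambda\in P_\alpha$ has $v(D_\lambda)\ge K$ if and only if*

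$$\alpha\ge\sup_{w\ge0}\frac{K-G(w)-wb}{wc}.\tag{6}$$

*Here $a/0$ means $+\infty$, $0$, or $-\infty$ according as $a>0$, $a=0$, or $a<0$.*

**Proof:** By Corollary 1, such a $\lambda$ exists exactly when $K-G(w)-wb\le\alpha\,wc$ for all $w\ge0$. As $\alpha\ge0$ and $wc\ge0$, this is (6). Q.E.D.

Corollary 2 is Theorem 3 of [2]. The case $b=0$, with $c$ renamed $b$, is Theorem 2 of [2].

## Section 2: $P$ need not be bounded

In the proof of Theorem 1, boundedness made $V$ finite and excluded $\mu_0=0$. Without it, we restrict $u$ to the set where $V$ is finite, and exclude $\mu_0=0$ by relaxing the constraints slightly. The result is a version of the familiar description of the dual value as a limit of perturbed primal values [12, Section 30]. Write

$$L^*=\sup_{\lambda\in P}v(D_\lambda).$$

**Theorem 2:** *If $P$ is nonempty and (CP) is consistent, then*

$$L^*=\lim_{\beta\downarrow0}\ \inf_{u:\,V(u)<+\infty}\{V(u)+p(u+\beta e)\}.\tag{7}$$

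**Proof:** For $\beta>0$, let $\varphi(\beta)$ be the infimum in (7). It is nonincreasing in $\beta$, so the limit exists. Taking $u=0$ gives $\varphi(\beta)\le p(0)<+\infty$.

If $\lambda\in P$, $x\in S$ and $g(x)\le u+\beta e$, then $v(D_\lambda)\le f(x)+V(u)+\beta\,e\lambda$. Therefore $v(D_\lambda)\le\varphi(\beta)+\beta\,e\lambda$. Letting $\beta\downarrow0$ shows that $L^*$ is at most the limit.

It remains to show that $L^*\ge\varphi(\beta)$ whenever $\varphi(\beta)$ is finite. Since $V(wA)\le wb<+\infty$ for $w\ge0$, statement (3) holds with $g-\beta e$ in place of $g$ and $\varphi(\beta)$ in place of $L$. Lemma 1 gives (4) with the same replacements, and again $Ar\le\mu_0b$.

Suppose $\mu_0=0$. Taking $w=0$ and $x$ feasible for (CP) gives $r(g(x)-\beta e)\ge0$, which is impossible because $r\ge0$ and $r\ne0$. So $\mu_0>0$ and $\lambda=r/\mu_0\in P$. Setting $w=0$ now gives

$$v(D_\lambda)\ge\varphi(\beta)+\beta\,e\lambda\ge\varphi(\beta).$$

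Q.E.D.

Under the same hypotheses, Theorem 4 of the report [2] asserts that $L^*$ equals

$$J=\inf_{u:\,V(u)<+\infty}\ \lim_{\beta\downarrow0}\ \inf_{\alpha\ge0}\{\alpha V(u)+p(\alpha u+\beta e)\}.\tag{8}$$

If the limit is moved in front of the first infimum, then $\alpha$ can be absorbed into $u$, and we obtain (7). It follows that $L^*\le J$. When $P$ is bounded, taking $\alpha=1$ gives $J\le L=L^*$, so the assertion holds. For unbounded $P$ it can fail, as the following adaptation of the duality gap example in [2] shows.

**Example.** Let $S=R^2_+$, $f=0$, and

$$g(x)=\big(x_1,\ x_2,\ \max\{-1,-\sqrt{x_1x_2}\}\big),\qquad P=\{\lambda\in R^3_+\mid\lambda_1=0,\ \lambda_3=1\}.$$

The functions are convex, and $x=0$ is feasible. For $\lambda\in P$ we have $\lambda g(x)\ge-1$ on $S$, while $\lambda g(n,1/n)\to-1$ as $n\to\infty$. Hence $L^*=-1$.

We show that $J=0$. Here $V(u)$ is finite exactly when $u_2\le0$, and then $V(u)=u_3$. For each such $u$ there is a vector $\nu\ge0$ with

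$$u\nu\le V(u)\qquad\text{and}\qquad\nu g(x)\ge0\ \text{ for all } x\in S.\tag{9}$$

If $u_3\ge0$, take $\nu=0$. If $u_3<0$, take $\nu=(\epsilon,1/\epsilon,2)$, with $\epsilon>0$ so small that $\epsilon u_1\le-u_3$. Then $u\nu\le u_3$, and

$$\nu g(x)\ge\epsilon x_1+x_2/\epsilon-2\sqrt{x_1x_2}\ge0.$$

The function $p$ takes only the values $0$ and $+\infty$. If $\alpha\ge0$ and $p(\alpha u+\beta e)=0$, then $g(x)\le\alpha u+\beta e$ for some $x\in S$, and (9) gives $0\le\alpha V(u)+\beta\,e\nu$. Thus, for $\beta>0$,

$$-\beta\,e\nu\ \le\ \inf_{\alpha\ge0}\{\alpha V(u)+p(\alpha u+\beta e)\}\ \le\ 0,$$

where the upper bound comes from $\alpha=0$. The limit in (8) is therefore $0$ for every admissible $u$, and $J=0>-1=L^*$.

The error in [2] lies in its Lemma 2. The proof of that lemma assumes that a polyhedron disjoint from a closed convex set lies in a closed halfspace that is also disjoint from that set. In the example, $P$ is disjoint from the closed convex set $\{\nu\ge0\mid v(D_\nu)\ge0\}$, but by (9) every closed halfspace containing $P$ meets this set. The results of [2] for bounded $P$ do not use that lemma.
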